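# Repetitions Determine the Succinctness of Models Learned in the Property Specification Language

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the Property Specification Language (PSL) describes a finite set of examples more succinctly than Linear Temporal Logic (LTL). The known separation, used by Roy, Fisman and Neider to motivate learning in PSL, consists of two words that differ by one copy of a long repetition. We prove a converse. If a PSL formula fits a sample of total length $N$, then either an LTL formula of size $O(k\log N/\log k+s^3\log N)$ fits it too, or the PSL formula separates two short words that differ only in having $k$ or $k+1$ copies of a factor. Here $\log N\le k\le N$, and $s$ is the size of the PSL formula with its regular expressions written out. In particular, on data without long repetitions, every fixed $\omega$-regular property has an exact LTL description of polylogarithmic size, even if it involves modulo counting.

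We also prove matching lower bounds. On samples whose repetitions have exponent at most $e\ge\log N$, the worst-case LTL size of every $\omega$-regular property is $\Theta(1)$, $\Theta(e)$ or $\Theta(e\log N/\log e)$. A simple algebraic condition determines which case holds.

## 1 Introduction

A learner of temporal specifications receives positive and negative examples of a system's behavior and looks for a small formula that separates them. The choice of logic matters, since it determines how small the answer can be. Most work uses LTL, following Neider and Gavran [2018]. Roy, Fisman and Neider [2020] proposed PSL, which adds regular expressions and captures all $\omega$-regular properties.

Expressive power alone does not decide between the two logics, because LTL can separate every finite sample. The argument for PSL therefore rests on succinctness. Roy et al. observe that one fixed PSL formula separates $\{p\}^{2n}\emptyset\{p\}^\omega$ from $\{p\}^{2n+1}\emptyset\{p\}^\omega$, whereas LTL needs size $\Omega(n)$ by a theorem of Wolper [1981]. This example leaves three questions open:

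1. Is LTL at a disadvantage whenever the underlying property counts, or only on special data?
2. Are there large samples that are hard for LTL for reasons that no such pair of words reveals?
3. How large is the gap for a given property?

**Our main result is that, up to logarithmic terms, Wolper's pairs are the only obstruction to describing samples of a PSL property in LTL** (Theorem 1). The proof is an algorithm that translates a PSL formula into an LTL formula that agrees with it on a given sample. It uses the irregularities of the data to build a clock, and with this clock LTL can simulate finite automata. On random traces, for example, size $O(\log^2N/\log\log N)$ suffices for any fixed property. It also follows that an LTL learner generalizes from few examples on data of small exponent, even if the target is not expressible in LTL.

**Our second result classifies all $\omega$-regular properties by the size of their LTL descriptions** (Theorem 2). There are exactly three classes. The bounds match up to constant factors whenever the permitted exponent is at least $\log N$, the order of magnitude found in random data. Below this threshold, a factor of at most $O(\log N)$ remains open in the third class.

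As in the learning literature, the size of a formula is its number of distinct subformulas. On the PSL side, however, we count regular expressions without sharing. This makes no difference for a fixed property, and Proposition 2 shows that it is necessary for a bound that is uniform in the property. Proofs omitted from the main text appear in the appendix.

**Related Work.** Three lines of research are relevant.

The first concerns the size of separating formulas. Mascle, Fijalkow and Lagarde [2023] and Bordais and Neider [2025] bound this size in terms of the sample, for LTL, its fragments and other logics. Their bounds are polynomial or larger and do not exploit a short description in a stronger logic. The closest earlier result is Proposition 1 of Roy et al. [2020], recalled above. Kučera and Strejček [2005] extend Wolper's argument to repetitions of arbitrary factors. We know of no earlier converse.

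The second concerns translations into first-order formalisms. Boker, Lehtinen and Sickert [2022] translate counter-free automata into equivalent LTL formulas. Such translations cannot apply to properties that count. Bazarova and Alpay [2026] study the quantifier rank needed to define a regular language on all words up to a given length, and find a gap between star-free and other languages. Requiring correctness on all words forces Wolper's pairs into the problem, which hides the effect studied here.

The third supplies our tools. The clock is a form of locally consistent parsing [Cole and Vishkin, 1986; Mehlhorn et al., 1997; Jeż, 2016]. Its separate treatment of periodic regions resembles string synchronizing sets [Kempa and Kociumaka, 2019], and its selection rule adapts the ruling sets of Awerbuch et al. [1989]. Our fingerprints combine hashing through error-correcting codes [Miltersen, 1998] with the triangular structure of Toeplitz hashing [Krawczyk, 1994]. Evaluating an automaton along a balanced tree is classical [Ladner and Fischer, 1980]. The work here lies in carrying out these steps in a future-only logic, on infinite words, and at optimal size.

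## 2 Preliminaries

**Words and Repetitions.** Let $\mathcal P$ be a finite nonempty set of propositions and $\Sigma=2^{\mathcal P}$. Positions start at $0$, and logarithms are binary. A *lasso* is a word $w=uv^\omega$ with $v$ nonempty. Its length $|w|$ is the least possible value of $|uv|$, which equals its number of distinct suffixes.

A nonempty finite word is *primitive* if it is not a power of a shorter word. Distinct primitive words do not commute. We use the theorem of Fine and Wilf [1965] in two forms. A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. If $u^\omega$ and $v^\omega$ agree on their first $|u|+|v|$ letters, they are equal.

The *exponent* $\exp(x)$ of a finite word is the largest $k$ such that $y^k$ is a factor of $x$ for some nonempty $y$. For a lasso, $\exp(w)$ is the largest $k$ such that, for some nonempty $y$, a suffix of $w$ begins with $y^k$ but differs from $y^\omega$. Thus the infinite repetition at the end of a lasso does not count. We have $\exp(w)<|w|$, since removing $0,\dots,k$ copies of $y$ from such a suffix gives distinct suffixes.

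For $k\ge1$, a *$k$-pair of length $|uv|$* is a pair $(uv^\omega,u'v'^\omega)$ in which $(u',v')$ arises from $(u,v)$ by replacing one occurrence of some $y^{k+1}$, inside $u$ or inside $v$, by $y^k$. Here $y$ is nonempty.

**Observation 1.** *Let $(w,w')$ be a $k$-pair. If the suffix of $w$ at the replaced occurrence is $y^\omega$, then $w=w'$. This is always the case if $\exp(w)\le k$.*

This is immediate for an occurrence in $u$. Otherwise, write $w=x(y^{k+1}z)^\omega$ and $w'=x(y^kz)^\omega$. The assumption gives $zy^\omega=y^\omega$, and hence $(y^kz)^\omega=y^\omega$.

**Linear Temporal Logic.** LTL formulas are built from propositions with $\neg,\vee,\mathsf X,\mathsf U$ and have the usual semantics. Other Boolean operators, the constants $\mathit{tt},\mathit{ff}$, and $\mathsf G$ are abbreviations. A formula *holds at a position* if the suffix starting there satisfies it. Its *size* is its number of distinct subformulas. The *cost* of a construction is the number of subformulas it adds. In particular, applying a Boolean circuit to existing formulas has cost linear in the size of the circuit.

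**Property Specification Language.** We use the core fragment considered by Roy et al. It adds formulas $\rho\mapsto\varphi$, where $\rho$ is a regular expression built from $\varepsilon$ and propositional formulas with $+$, $\circ$ and ${}^*$. A word satisfies $\rho\mapsto\varphi$ if $\varphi$ holds at the last position of every nonempty prefix matching $\rho$. These formulas define exactly the $\omega$-regular languages.

The *unfolded size* $\|\varphi\|$ is the sum of $|\mathcal P|$, the number of distinct subformulas of $\varphi$, and the lengths of the expressions $\rho$ in its subformulas $\rho\mapsto\chi$, each written out as a tree.

**Counting.** A *context* is a map $C[u]=xu\gamma$ or $C[u]=x(uy)^\omega$, where $x,y$ are finite words and $\gamma$ is a lasso. Given an $\omega$-regular language, write $u\approx v$ for nonempty words if, in every context, $C[u]$ and $C[v]$ are both in the language or both outside it. This is the syntactic congruence of Arnold [1985], and it has finite index.

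We say that the language, or a formula defining it, *counts* $u$ if $u^n\not\approx u^{n+1}$ for all $n\ge1$. The primitive root of a counted word is counted. An $\omega$-regular language is definable in LTL if and only if it counts no word (see Diekert and Gastin [2008]).

**Codes.** By Spielman [1996], there is a constant $\delta>0$ with the following property. For each $B$, one can construct in polynomial time a circuit of size $O(B)$ computing a map $E\colon\{0,1\}^B\to\{0,1\}^{O(B)}$ such that the images of distinct inputs differ in at least a $\delta$ fraction of the coordinates. By appending zeros and halving $\delta$, we assume that they also *agree* in at least a $\delta$ fraction.

## 3 The Succinctness Problem

A *sample* $\mathcal S$ consists of two disjoint finite sets of lassos, the positive and the negative examples. Its *size* is the sum of their lengths, and $\exp(\mathcal S)$ is the largest of their exponents. A formula is *consistent* with $\mathcal S$ if it holds on all positive examples and on no negative one. We write $\mathrm{ltl}(\mathcal S)$ for the least size of a consistent LTL formula. Throughout, $N\ge4$.

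Our task is to bound $\mathrm{ltl}(\mathcal S)$ given a consistent PSL formula. The known obstacle is the following form of Wolper's argument, which we reprove in Section 5.

**Proposition 1.** *An LTL formula that separates the two words of a $k$-pair has size at least $k$.*

The main theorem is a converse.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\varphi$ be a PSL formula consistent with a sample $\mathcal S$ of size at most $N$, and let $k$ be an integer with $\log N\le k\le N$. Then at least one of the following holds:*

*(a)* $\displaystyle \mathrm{ltl}(\mathcal S)\le c\left(\frac{k\log N}{\log k}+\|\varphi\|^3\log N\right)$;

*(b) $\varphi$ separates a $k$-pair of length at most $3N$.*

*If $\exp(\mathcal S)\le k$, then (a) holds.*

To interpret this, let $k_0$ be the largest $k$ for which $\varphi$ separates a $k$-pair of length at most $3N$, or $0$ if there is none. Taking $k=\min\{N,\max\{k_0+1,\lceil\log N\rceil\}\}$ gives
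$$\mathrm{ltl}(\mathcal S)=O\big((k_0+\|\varphi\|^3+\log N)\log N\big)$$
for every sample of size at most $N$ consistent with $\varphi$. On the other hand, two words of length at most $3N$ already force size $k_0$.

A little randomness in the data removes long repetitions, and with them the obstacle.

**Corollary 1.** *Fix $\epsilon>0$. Generate lassos $u_iv_i^\omega$ with prescribed lengths $|u_i|,|v_i|$ summing to $N$. Suppose the $N$ letters are independent, and none takes any value with probability above $1-\epsilon$. With probability at least $1-1/N$, all these lassos have exponent $O(\log N)$. In that case, for every PSL formula $\varphi$, the sample obtained by classifying them with $\varphi$ satisfies*
$$\mathrm{ltl}(\mathcal S)=O\big(\log^2N/\log\log N+\|\varphi\|^3\log N\big).$$

Since our bounds grow slowly with the number of examples, they also imply generalization.

**Corollary 2.** *Draw $M\ge4$ examples independently from any distribution on lassos of length at most $\ell$ and exponent at most $e$, and classify them by a PSL formula $\varphi$. Put $t=(e+\|\varphi\|^3+\log(M\ell))\log(M\ell)$. With probability at least $1-\eta$, every smallest consistent LTL formula has error $O\big((t\log t+\log(1/\eta))/M\big)$ on a fresh example.*

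We next fix the property. Let $\mathrm{ltl}_\varphi(N,e)$ be the maximum of $\mathrm{ltl}(\mathcal S)$ over all samples consistent with $\varphi$ that have size at most $N$ and exponent at most $e$.

**Theorem 2.** *For every PSL formula $\varphi$ there is an $e_0$ such that the following holds for $e_0\le e\le N$, with constants depending only on $\varphi$ and $\mathcal P$.*

1. *If $\varphi$ counts no primitive word, then $\mathrm{ltl}_\varphi(N,e)=\Theta(1)$.*
2. *If $\varphi$ counts at least one but finitely many primitive words, then $\mathrm{ltl}_\varphi(N,e)=\Theta(e)$.*
3. *If $\varphi$ counts infinitely many primitive words, then $\mathrm{ltl}_\varphi(N,e)$ is $\Omega(e\log N/\log b)$ and $O(b\log N/\log b)$, where $b=\max\{e,\lceil\log N\rceil\}$. In particular, for $e\ge\log N$,*
$$\mathrm{ltl}_\varphi(N,e)=\Theta\!\left(\frac{e\log N}{\log e}\right).$$

Consider the formula $(p\circ p)^*\mapsto\mathsf Xp$ of Roy et al. Over $\mathcal P=\{p\}$, the only primitive word it counts is the letter $\{p\}$, so it belongs to the second class. Over $\mathcal P=\{p,q\}$, it counts every word of odd length in which $p$ always holds, so it belongs to the third.

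Finally, the unfolded size in Theorem 1 cannot be replaced by the number of distinct subexpressions, because sharing inside a regular expression can encode an exponentially long delay.

**Proposition 2.** *For all large $n$, there is a sample of size $O(n^2\log n)$ and exponent $O(\log n)$ that has $\mathrm{ltl}(\mathcal S)>n/2$ and is consistent with a PSL formula having $O(\log n)$ distinct subformulas and subexpressions.*

## 4 The Translation Algorithm

Fix $\mathcal S,\varphi,N,k$ as in Theorem 1. All positions in this section belong to words of $\mathcal S$.

The algorithm cuts the words into longer and longer blocks whose boundaries are defined by LTL formulas. Where neighboring blocks differ, the difference tells us where to cut. Where they agree, we count them, up to $O(k)$. Longer finite repetitions are shortened. After $O(\log N/\log k)$ rounds, each word consists of an initial block followed by copies of a single block, and $\varphi$ can be evaluated by matrix products. The terms in Algorithm 1 are defined below.

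> **Algorithm 1: Translation from PSL to LTL on a sample**
>
> 1. Make every position a marker, labeled by a fingerprint of its letter.
> 2. While some marker has a nonconstant label sequence, select ticks and anchors and perform Steps 1–3 of a round.
> 3. Return the formula that evaluates $\varphi$ along the resulting parse.

**Theorem 3.** *Algorithm 1 runs in expected polynomial time and returns an LTL formula $\psi$ of size $O(k\log N/\log k+\|\varphi\|^3\log N)$. For every word $w$ of $\mathcal S$ there are lassos $w=w_0,w_1,\dots,w_r$, with $r\ge0$, such that*

1. *each $(w_{j-1},w_j)$ is a $k$-pair of length at most $3|w|$; and*
2. *$w\models\psi$ if and only if $w_r\models\varphi$.*

Theorem 1 follows. If $\varphi$ separates one of these pairs, then (b) holds. Otherwise $\psi$ is consistent with $\mathcal S$. If $\exp(\mathcal S)\le k$, then Observation 1 gives $w_0=\dots=w_r$, so $\psi$ is consistent.

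**Parses.** Let $\mu$ be a formula that holds infinitely often in each word. Its positions are called *markers*. The formula
$$\mathsf X_\mu\chi:=\mathsf X\big(\neg\mu\ \mathsf U\ (\mu\wedge\chi)\big)$$
gives the value of $\chi$ at the first marker strictly after the current position, at constant cost.

A *parse* is a sequence $\mu_0=\mathit{tt},\mu_1,\dots,\mu_D$ of such formulas in which every $\mu_{d+1}$-marker is a $\mu_d$-marker. Each step is declared to be a *merge* or a *skip*. Every position $i$ has a *content* $c_d(i)$ at each level:

- $c_0(i)$ is the letter at $i$.
- After a merge, $c_{d+1}(i)=c_d(i)c_d(i_1)\cdots c_d(i_r)$, where $i_1<\dots<i_r$ are the $\mu_d$-markers strictly between $i$ and the next $\mu_{d+1}$-marker.
- After a skip, $c_{d+1}(i)=c_d(i)$.

The *reduced suffix* $\mathrm{red}_d(i)$ is $c_d(i)$ followed by the contents of all $\mu_d$-markers after $i$. A merge leaves it unchanged. A skip deletes from it the contents of the removed markers after $i$.

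A merge is *binary* if it never removes two consecutive markers. A parse is *complete* if, within each word, all $\mu_D$-markers have the same content.

**Lemma 1.** *A merge that never removes more than $K\ge2$ consecutive markers can be replaced by $O(\log K)$ binary merges at cost $O(K)$.*

**Lemma 2.** *Given a complete parse with $D$ steps whose merges are binary, one can construct, at cost $O(\|\varphi\|^3(D+1))$, an LTL formula that holds at a position $i$ if and only if $\mathrm{red}_D(i)\models\varphi$.*

**Labels.** A *label* $\lambda$ of width $B$ is a tuple of $B$ formulas, whose value at a position is a string of $B$ bits. The *label sequence* of a marker is the sequence $\lambda_0\lambda_1\cdots$ of values at that marker and all later ones. The marker carrying $\lambda_j$ is said to be at *offset* $j$. A label sequence depends only on the suffix at its marker, so at most $N$ of them occur.

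The next lemma lets us compare many consecutive labels at a cost that is the sum of their number and their width, plus a logarithmic term.

**Lemma 3.** *Given markers, a label $\lambda$ of width $B$, and $f\ge1$, one can construct a label $\lambda^*$ of width $H=f+O(\log N)$ at cost $O(B+H)$ such that*

1. *the value of $\lambda^*$ at a marker is a function of $\lambda_0,\dots,\lambda_{H-1}$; and*
2. *two markers with the same value of $\lambda^*$ have the same $\lambda_0,\dots,\lambda_{f-1}$.*

We call $\lambda^*$ a *fingerprint of $\lambda$ with range $f$*. Its width does not depend on $B$.

A label is *faithful* if markers of the same word with equal labels have equal contents. For a word $w$, let $n_w$ be the number of distinct nonconstant label sequences of its markers. The *potential* is $n=\sum_wn_w\le N$. If a faithful label has potential $0$, the parse is complete.

**Ticks and Anchors.** A round starts with markers and a faithful label $\lambda$ of width $O(k)$. Put
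$$g=\max\{9,\lceil k^{1/3}\rceil\},\qquad r=\lceil\delta^{-1}\ln(2g^2)\rceil,\qquad \Gamma=4g^2r=O(k).$$

Choose $r$ coordinates of $E(\lambda)$ independently and uniformly. Their values form the *color* of a marker. A marker is *clean* if the following holds for each $p\in\{1,\dots,g\}$: if there is a $j$ with $\lambda_j\ne\lambda_{j+p}$, then for the least such $j$ the colors at offsets $j$ and $j+p$ differ. Cleanliness is used only to choose the coordinates and in the analysis.

The *window* of a marker consists of the colors at offsets $0,\dots,2g-1$. List its bits and their negations as $\beta_1,\dots,\beta_{4gr}$. Let $T_0$ be the set of all markers. Obtain $T_a$ from $T_{a-1}$ by removing each marker that satisfies $\beta_a$ and has, among its next $g$ markers, a member of $T_{a-1}$ violating $\beta_a$.

The members of $T_{4gr}$ are the *ticks*. A tick is an *anchor* if none of its next $g$ markers is a tick. The following properties hold.

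- **(T1)** Every marker has a tick at offset at most $\Gamma$. Indeed, a marker removed at stage $a$ has a member of $T_a$ among its next $g$ markers.
- **(T2)** Two ticks at offset at most $g$ from each other have the same window. Otherwise some $\beta_a$ would be true at the earlier and false at the later one, and the earlier one would have been removed.
- **(T3)** Whether a marker is a tick, and whether it is an anchor, depends only on its first $\Gamma+3g$ labels.

Each stage costs $O(g)$, so ticks and anchors are defined at cost $O(k)$.

**One Round.** We extend the parse in three steps.

*Step 1 (merge).* Keep the ticks. Their new label $\lambda'$ consists of the anchor bit and a fingerprint of $(\lambda,\text{tick bit})$ with range $\Gamma+2$, taken over the old markers. By (T3) and Lemma 3, there is an $L=O(k)$ such that the tick bit and $\lambda'$ are functions of $\lambda_0,\dots,\lambda_{L-1}$.

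*Step 2 (skip).* Remove every tick that is not an anchor, has the same value of $\lambda'$ as each of the next $k$ ticks, and does not have the same value as all later ticks.

*Step 3 (merge).* Put $K=k+L$. A remaining tick is *stuck* if neither it nor any of the next $K$ remaining ticks is an anchor. Keep the anchors and the stuck ticks. Their new label $\lambda''$ is a fingerprint of $(\lambda',\text{kept bit})$ with range $K+2$, taken over the ticks that survived Step 2.

**Lemma 4.** *A round costs $O(k)$ and can be implemented by $O(\log k)$ parse steps with binary merges. The label $\lambda''$ is faithful and has width $O(k)$, independently of the width of $\lambda$. With probability at least $1/2$ over the colors, the potential drops from $n$ to at most $3n/g$.*

**Lemma 5.** *In a word $w$, Step 2 changes the reduced suffix at position $0$ through a finite chain of $k$-pairs of length at most $3|w|$.*

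*Proof of Theorem 3.* The initial label is a fingerprint of the tuple of all propositions with range $1$. It is faithful, has width $O(\log N)=O(k)$, and costs $O(|\mathcal P|+\log N)$.

In each round, we resample until the bound in Lemma 4 holds. Since $g/3\ge\sqrt g\ge k^{1/6}$, the potential reaches $0$ after $O(\log N/\log k)$ rounds. The resulting parse is complete, costs $O(k\log N/\log k)$, and has $O(\log N)$ steps. Lemma 2 yields $\psi$, and Lemma 5 yields the chains.

Each random choice, including those in Lemma 3, succeeds with probability at least $1/2$. Success can be checked in polynomial time by evaluating the formulas on the sample. ∎

## 5 Lower Bounds

To match the upper bound, we nest repetitions inside one another and show that an LTL formula pays separately for different scales.

Fix an LTL formula $\psi$ of size $t$. The *type* of a position is the set of subformulas of $\psi$ that hold there. The following fact is standard.

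**Lemma 6.** *Let $y$ occur at positions $[a,a+p)$ of $uv^\omega$, inside $u$ or inside the first copy of $v$. If $a$ and $a+p$ have the same type, then doubling this occurrence in $u$, respectively in $v$, preserves the truth value of $\psi$.*

For a subformula $\chi=\chi_1\mathsf U\chi_2$, a *$\chi$-wait* is a maximal interval of positions satisfying $\chi_1\wedge\neg\chi_2$. The value of $\chi$ is constant along a wait. The next lemma says that counting copies of $y$ requires many waits whose lengths are comparable to $|y|$.

**Lemma 7.** *Suppose $y^m$ occurs at positions $[a,a+mp)$ of an infinite word, where $p=|y|\ge1$, and the types at $a$ and $a+p$ differ.*

1. *We have $t\ge m$.*
2. *If $m\ge16$ and $mp>8t$, there are at least $m^2p/16$ pairs $(\chi,i)$ such that $i\in[a,a+mp)$ lies in a $\chi$-wait of length at least $mp/(8t)$ and less than $p$.*

Proposition 1 follows by applying Lemma 6 and the first part of Lemma 7 to the second word of the pair.

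For the third class of Theorem 2, we use a word in which repetitions of exponent $\Theta(e)$ cover most positions at each of $\Theta(\log N/\log e)$ scales. By Lemma 7, an average position lies in $\Omega(e)$ waits for each scale. A position lies in at most one wait per subformula, so well-separated scales contribute additively. Appendix C gives the details.

## 6 Conclusion

For a fixed property, the advantage of PSL over LTL on finite samples is governed by the repetitions in the data. We have given a translation whose size depends on their exponent, shown it optimal for exponents of at least $\log N$, and classified all $\omega$-regular properties accordingly. The results concern the size measure that learners minimize. The formulas we construct use sharing heavily, and we do not claim that they are easy to read.

Two quantitative questions remain. For constant exponent, the third class lies between $\log N/\log\log N$ and $\log^2N/\log\log N$. We also do not know the best dependence on $\|\varphi\|$ in Theorem 1.

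## Appendix A: Correctness of the Translation Algorithm

**Proof of Lemma 1.** Let the merge lead from $\mu$ to $\mu'$. Define $\theta_0=\mu'$ and $\theta_{j+1}=\neg\mu'\wedge\mathsf X_\mu\theta_j$ for $j<K$. At a $\mu$-marker, $\theta_j$ says that the first kept marker is at offset $j$. Put
$$\mu^{(b)}=\mu\wedge\bigvee_{0\le j\le K,\ 2^b\mid j}\theta_j .$$
On the sample, $\mu^{(0)}$ agrees with $\mu$, and $\mu^{(b)}$ agrees with $\mu'$ once $2^b>K$. A marker removed between $\mu^{(b)}$ and $\mu^{(b+1)}$ satisfies $\theta_j$ for an odd multiple $j$ of $2^b$. The next $\mu^{(b)}$-marker satisfies $\theta_{j-2^b}$ and is kept. Hence these merges are binary. Their cost is $O(\sum_b(1+K/2^b))=O(K)$. ∎

**Proof of Lemma 2.** Each letter of $\mathrm{red}_d(i)$ comes from a position of the original word. Let $P_d(i)$ be the increasing list of these positions. We first show:

$(\ast)$ If $j$ occurs in $P_d(i)$, the part of $P_d(i)$ starting at $j$ is $P_d(j)$.

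This holds for $d=0$, and merges do not change the lists. A skip deletes from $P_d(i)$ the positions in the intervals $[m,m^+)$, where $m>i$ is a removed marker and $m^+$ is the next $\mu_d$-marker. If $j$ survives, every such interval with $m\le j$ lies entirely before $j$. The deletions after $j$ are therefore the same in $P_d(i)$ and $P_d(j)$. This proves $(\ast)$.

For each subformula $\chi$ of $\varphi$, we now construct a formula $\hat\chi$ that holds at $i$ exactly when $\mathrm{red}_D(i)\models\chi$. Propositions and Boolean operators are translated as themselves.

Let $\chi$ be temporal. Extend the letter at each position by the values of the translations of the immediate subformulas of $\chi$. By $(\ast)$ and induction, reading along $P_D(i)$ gives the word $\mathrm{red}_D(i)$, correctly annotated with the values of these subformulas.

There is a nondeterministic automaton over extended letters, with one initial state and one absorbing final state, that reaches the final state exactly when $\chi$ holds if $\chi$ is a next or until formula, and exactly when $\chi$ fails if it is a triggers formula. In the first two cases it has $s_\chi=O(1)$ states. For $\rho\mapsto\chi_1$, it runs the position automaton of $\rho$ and may enter the final state upon completing a match at a letter where $\chi_1$ is false. Then $s_\chi=O(|\rho|)$.

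Let $A_d$ be a matrix of formulas whose value at $i$ is the Boolean transition matrix of the extended letters along $c_d(i)$. We can define $A_0$ at cost $O(1)$ for next and until, and $O(|\rho|^2)$ for triggers. For a skip, put $A_{d+1}=A_d$. For a binary merge, put
$$A_{d+1}=\begin{cases}A_d&\text{if }\mathsf X_{\mu_d}\mu_{d+1}\text{ holds},\\ A_d\cdot\mathsf X_{\mu_d}A_d&\text{otherwise,}\end{cases}$$
where $\mathsf X_{\mu_d}$ acts entrywise. Each step costs $O(s_\chi^3)$.

By completeness, all $\mu_D$-markers of a word have one content $y$, and thus one reduced suffix $y^\omega$. Their extended contents are consequently equal too. So $B=\mathsf X_{\mu_D}A_D$ is the transition matrix of every later block. The final state is reachable if and only if the corresponding entry of $A_DB^*$ is true, where $B^*$ is the reflexive transitive closure. This entry has a circuit of size $O(s_\chi^3)$, and it or its negation is $\hat\chi$.

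Since $\sum_\chi s_\chi=O(\|\varphi\|)$, the total cost is as claimed. ∎

**Proof of Lemma 3.** Put $H=f+\lceil\delta^{-1}\ln(2N^2)\rceil$, and choose coordinates $a_1,\dots,a_H$ of $E$ independently and uniformly. With $\mu$ defining the markers, let
$$R_0=\mathit{ff},\qquad R_h=E(\lambda)[a_h]\oplus\mathsf X_\mu R_{h-1},\qquad\lambda^*=(R_1,\dots,R_H).$$
The cost is $O(B+H)$. At a marker,
$$R_h=\bigoplus_{j=0}^{h-1}E(\lambda_j)[a_{h-j}],$$
which proves the first claim.

Consider two label sequences whose first difference is at offset $j_0<f$. Let $\Delta_j$ be the bitwise sum modulo $2$ of their codewords at offset $j$. For $1\le l\le H-j_0$, the sum of their values of $R_{j_0+l}$ is
$$\Delta_{j_0}[a_l]\ \oplus\ \bigoplus_{j=j_0+1}^{j_0+l-1}\Delta_j[a_{j_0+l-j}].$$
The second term depends only on $a_1,\dots,a_{l-1}$. The first takes each Boolean value with probability at least $\delta$. Exposing the coordinates in order shows that the two fingerprints coincide with probability at most $(1-\delta)^{H-f}\le1/(2N^2)$. A union bound over all pairs of label sequences gives the second claim with probability at least $1/2$. ∎

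**Proof of Lemma 4.**

*Cost and faithfulness.* Step 1 removes at most $\Gamma$ consecutive markers, by (T1). Step 2 leaves infinitely many ticks, since it keeps the last tick of each finite run of equal labels and all ticks of an infinite run. Step 3 removes at most $K$ consecutive markers. Lemma 1 therefore applies to both merges.

In each merge, the fingerprint determines the offset of the next kept marker and all labels before it. Hence faithfulness is preserved. The skip changes neither labels nor contents.

For Step 2, one formula of cost $O(k)$ expresses that $\lambda'$ has the same value at the current and the next tick. We test it at $k$ consecutive ticks at cost $O(k)$, and at all ticks from the current one on at constant cost. All other constructions cost $O(k)$ by Lemma 3 and the bounds $\Gamma,K=O(k)$. The numbers $\Gamma,L,K$ and the fingerprint widths depend only on $k$ and $N$.

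*A clean stuck tick has a constant new label sequence.* Let $i$ be such a tick. Offsets refer to the markers at the start of the round.

Anchors are never skipped, so neither $i$ nor any of the next $K$ ticks is an anchor. Thus the first $K+1$ gaps between consecutive ticks, starting at $i$, have length at most $g$. By (T2), all ticks bounding these gaps have the same window $W$, and each gap length is a period of $W$.

Let $p\le g$ be the least period of $W$. Since $|W|=2g$, the theorem of Fine and Wilf shows that $p$ divides each gap length. The colors in each gap therefore form a power of the length-$p$ prefix of $W$. Consequently, the first $(K+1)p$ colors have period $p$, and ticks in this range occur only at offsets divisible by $p$.

Since $i$ is clean, its first $(K+1)p$ labels also have period $p$. As $kp+L\le Kp$, the markers at offsets $0,p,\dots,kp$ have the same first $L$ labels. They are thus consecutive ticks with the same value of $\lambda'$.

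Yet $i$ is not an anchor and was not skipped. So all ticks from $i$ on have the same value of $\lambda'$. This value includes the anchor bit. Hence none of these ticks is an anchor, none is skipped, and all are stuck. By the first part of Lemma 3, $\lambda''$ is constant on them.

*The potential.* The old label sequence of a marker determines whether it is clean, whether it is an anchor, and, if it is kept, its new label sequence. By the previous claim, the new potential is at most the number of old label sequences of anchors or unclean markers, counted word by word.

Suppose $w$ has an anchor. The label sequences at offsets $0,\dots,g$ from it are pairwise distinct, because a repetition would imply that no later marker is a tick. In particular, the first $g$ of them are nonconstant, so $n_w\ge g$. The nonconstant label sequences of $w$ are exactly those of its first $n_w$ markers, and anchors are more than $g$ markers apart. So at most $\lceil n_w/g\rceil\le2n_w/g$ of these sequences belong to anchors.

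A constant sequence is always clean. Two fixed distinct labels receive the same color with probability at most $(1-\delta)^r\le1/(2g^2)$. Cleanliness involves at most $g$ pairs of labels, none depending on the random choice. The expected number of unclean sequences is therefore at most $n/(2g)$. By Markov's inequality, it is at most $n/g$ with probability at least $1/2$. The new potential is then at most $3n/g$. ∎

**Proof of Lemma 5.** Write $w=uv^\omega$ with $|uv|=|w|$. From position $|u|$ on, all formulas and contents have period $|v|$. Call a maximal stretch of consecutive ticks with equal values of $\lambda'$ a *run*.

Choose a tick at a position $a$ with $|u|<a\le|u|+2|v|$ as follows. If $\lambda'$ is eventually constant on the ticks, it is constant on those from $|u|$ on, and any choice will do. Otherwise, choose $a$ so that the preceding tick lies in $[|u|,|uv|)$ and has a different label. In both cases, no finite run crosses the cut just before any position $a+j|v|$ with $j\ge0$.

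Before the skip, the reduced suffix at $0$ is $u_1v_1^\omega$, where $u_1$ collects its letters from positions below $a$, and $v_1$ those from $[a,a+|v|)$. We have $|u_1v_1|\le a+|v|\le3|w|$.

Every skipped tick lies in a finite run and is followed in it by $k$ ticks. By faithfulness, these have the same content as the skipped tick. Delete the contents of the skipped ticks after position $0$ from $u_1$ and from $v_1$, one at a time and from left to right. Each deletion replaces a factor $y^{k+1}$ by $y^k$, and the result is the new reduced suffix. ∎

## Appendix B: Proofs Regarding Repetitions

**Proof of Lemma 6.** If the occurrence lies in $v$, the equality of types holds in every copy of $v$, by periodicity. Assign to each position of the new word the type of the position it was copied from. Every pair of consecutive types then also occurs in the original word. So the assignment respects propositions, Boolean operators, $\mathsf X$, and the one-step unfolding of $\mathsf U$.

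If $\chi_1\mathsf U\chi_2$ is assigned to a copy of position $i$, then $\chi_2$ holds at some original position $j\ge i$. A copy of $j$ occurs at or after the given copy of $i$. Thus all eventualities are fulfilled, and induction on subformulas shows that the assigned types are the true ones. ∎

**Proof of Lemma 7.** Passing to a suffix, assume $a=0$. For a subformula $\chi$, let $f(\chi)$ be the largest $j\le(m-1)p$ such that $\chi$ has the same value at $i$ and $i+p$ for all $i<j$. Propositions have $f=(m-1)p$. By assumption, some subformula has $f=0$.

Let $\chi$ be a compound formula, write $f=f(\chi)$, and let $c$ be the least value of $f(\cdot)$ on its immediate subformulas. For a Boolean operator, $f\ge c$. For $\mathsf X$, we have $f\ge c-1$.

Suppose $\chi=\chi_1\mathsf U\chi_2$ and $f<c$. Then $\chi$ differs at $f$ and $f+p$. Call a position *waiting* if it satisfies $\chi_1\wedge\neg\chi_2$. For $i<c$, both $\chi_1$ and $\chi_2$ agree at $i$ and $i+p$. Two facts follow.

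- All positions in $[f,c)$ are waiting. Otherwise the first nonwaiting one would give $\chi$ the same value at $f$ and $f+p$.
- Some $z\in[f,f+p)$ is not waiting. Otherwise unfolding $\chi$ would again give the same value at $f$ and $f+p$.

Thus $c\le z<f+p$. For $0\le h<\lfloor f/p\rfloor$, the interval $[f-hp,c-hp)$ consists of waiting positions and lies strictly between the nonwaiting positions $z-(h+1)p$ and $z-hp$. These intervals are disjoint. We conclude:

$(\dagger)$ At least $\lfloor f/p\rfloor(c-f)$ positions of $[0,mp)$ lie in $\chi$-waits of length at least $c-f$ and less than $p$.

Now start at a subformula with $f=0$, and repeatedly pass to an immediate subformula with the least value of $f$, until a proposition is reached. The formulas on this path are distinct. Each step raises $f$ by at most $p$, so there are at least $m-1$ steps. This proves $t\ge m$.

For the second claim, consider the part of the path after the last formula with $f<mp/2$. It starts below $mp/2+p$ and ends at $(m-1)p$. Steps that raise $f$ by less than $mp/(8t)$ contribute at most $mp/8$ in total. The other steps therefore contribute at least
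$$(m/2-2)p-mp/8\ \ge\ mp/4.$$
Since $mp/(8t)>1$, they all start at until formulas. For each of them, $\lfloor f/p\rfloor\ge m/4$. Summing $(\dagger)$ over these steps gives $m^2p/16$ pairs. ∎

We also need to control exponents under substitution.

**Lemma 8.**

1. *For finite words, $\exp(xx')\le\exp(x)+\exp(x')+1$. The same holds if $x'$ is a lasso.*
2. *For a fixed context $C$, we have $\exp(C[x])\le2\exp(x)+O(1)$.*
3. *If a morphism $\sigma$ maps $0$ and $1$ to distinct words of length $\ell$, then $\exp(\sigma(x))\le\ell(\exp(x)+3)$ for every finite binary word $x$.*

*Proof.* For the first claim, at most one copy of the repeated word straddles the boundary. In the lasso case, note that if $y^k\gamma\neq y^\omega$, then $y^j\gamma\neq y^\omega$ for all $j$.

For the second claim, it suffices by the first to show $\exp(v^\omega)\le\exp(vv)+1$. If a suffix of $v^\omega$ begins with $y^k$ and differs from $y^\omega$, then $k|y|<|v|+|y|$ by Fine and Wilf. Hence $y^{k-1}$ is a factor of $vv$.

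For the third claim, a factor $y^k$ of $\sigma(x)$ contains at least $k|y|/\ell-2$ complete images of letters. Letters at distance $\ell|y|$ inside this factor agree, so these images come from a factor of $x$ with period $|y|$. Thus $\exp(x)\ge k/\ell-3$. ∎

## Appendix C: Proof of the Classification

We prove Theorem 2. Since $\approx$ is a congruence of finite index, we can fix $\pi\ge1$ with $u^\pi\approx u^{2\pi}$ for all nonempty $u$.

If $\varphi$ counts no primitive word, it counts no word and has an equivalent LTL formula. This proves the first case. The upper bound in the third case is Theorem 1 with $k=b$. Three bounds remain.

**Lower bound in the second case.** Let $u$ be counted, and let $C$ be a context such that $\varphi$ separates $C[u^{\pi+1}]$ from $C[u^{\pi+2}]$. Then $\varphi$ separates the $n$-pair $(C[u^{n+1}],C[u^n])$ for every $n>1$ with $n\equiv1\pmod\pi$. This sample has size $O(n)$. Choose $n=\Theta(e)$ so that its size, and hence its exponent, is at most $e$. Proposition 1 gives the bound $\Omega(e)$.

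**Upper bound in the second case.** Let $Y$ be the finite set of counted primitive words. Annotate each position of an infinite word with one value for every $y\in Y$, encoded by fresh propositions. The value is $\infty$ if the suffix there is $y^\omega$. Otherwise it is the number of leading copies of $y$, modulo $\pi$.

The set $A$ of correctly annotated words is definable in LTL. Indeed, let $\theta_1$ express that the suffix begins with $y$. The suffix is $y^\omega$ exactly when $\theta_1\wedge\mathsf G(\theta_1\to\mathsf X^{|y|}\theta_1)$ holds. The remaining values are fixed by a local rule: the value is $0$ if $\theta_1$ fails, and otherwise it is one more, modulo $\pi$, than the value $|y|$ positions later.

Let $A_\varphi\subseteq A$ consist of the words whose underlying word satisfies $\varphi$. This language is $\omega$-regular. We claim that it counts no word.

Let $U$ be a nonempty annotated word with underlying word $u$. Choose $n\ge\pi$ such that $U^n$ and $U^{n+1}$ are congruent for $A$, and consider any context $C$. If neither $C[U^n]$ nor $C[U^{n+1}]$ is in $A$, neither is in $A_\varphi$. Otherwise both are in $A$, and there are two possibilities.

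- If $\varphi$ does not count $u$, then $u^n\approx u^{n+1}$ because $n\ge\pi$. So the two words agree on membership in $A_\varphi$.
- If $\varphi$ counts $u$, then $u=y^j$ for some $y\in Y$. Suppose the $y$-value at the start of $U$ were finite. Comparing the first two copies of $U$ in $C[U^{n+1}]$ would give $\pi\mid j$, and thus $u\approx u^2$, a contradiction. So the value is $\infty$. By Observation 1, the two underlying words are equal.

This proves the claim, so a fixed LTL formula defines $A_\varphi$.

The formulas $\theta_j$ expressing that the suffix begins with $y^j$, for $j\le e+1$, have total size $O(e)$, since $\theta_{j+1}=\theta_1\wedge\mathsf X^{|y|}\theta_j$. On lassos of exponent at most $e$, the $y$-value is $\infty$ exactly where $\theta_{e+1}$ holds. Elsewhere it is the residue of the unique $j$ satisfying $\theta_j\wedge\neg\theta_{j+1}$, where $\theta_0=\mathit{tt}$. Substituting these definitions for the fresh propositions gives an LTL formula of size $O(e)$ that agrees with $\varphi$ on all such lassos.

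**Lower bound in the third case.** There are distinct counted primitive words $u\approx v$, and they satisfy $uv\ne vu$. Define
$$\sigma(0)=uvu^{\pi-1},\qquad\sigma(1)=vuu^{\pi-1}.$$
These are distinct words of the same length $\ell$, and $\sigma(x)\approx u^{\pi+|x|}$ for every nonempty binary word $x$. Choose a context $C$ such that $\varphi$ separates $C[u^{\pi+1}]$ from $C[u^{\pi+2}]$. Then $\varphi$ separates $C[\sigma(x)]$ from $C[\sigma(x')]$ for all nonempty $x,x'$ with $|x|\equiv1$ and $|x'|\equiv2\pmod\pi$.

*The sample.* Let $m\ge16$ be a multiple of $\pi$, let $q=m+1$, and let $J\ge1$. Write $\nu(i)$ for the largest $a$ with $q^a\mid i$. Define the binary word
$$\tau=\tau_1\cdots\tau_{q^J},\qquad\tau_i=\nu(i)\bmod2.$$
We have $\exp(\tau)\le2q$. To see this, suppose a factor of length $(2q+1)p$ has period $p$, and put $a=\nu(p)$. Its first $2qp$ indices include two consecutive multiples of $q^{a+1}$. One of them, say $i$, has $\nu(i)=a+1$. But $\nu(i+p)=a$, so $\tau_i\ne\tau_{i+p}$, a contradiction.

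For $0\le j<J$, cut $\tau$ into $q^{J-1-j}$ pieces of length $q^{j+1}$. Each piece begins with $(\tau_1\cdots\tau_{q^j})^m$. Call this occurrence a *repetition of level $j$*. For each repetition $R$, let $\tau^R$ be obtained by doubling its first copy. Then $|\tau|\equiv1$ and $|\tau^R|\equiv2\pmod\pi$.

The sample consists of $C[\sigma(\tau)]$ and all words $C[\sigma(\tau^R)]$, classified by $\varphi$. The first word is classified differently from all the others. There are at most $2q^{J-1}$ repetitions, and each $\tau^R$ is a prefix of $\tau$ followed by a suffix of $\tau$. By Lemma 8, there is a constant $c_1$, depending only on $\varphi$ and $\mathcal P$, such that the sample has exponent at most $c_1q$ and size at most $c_1q^{2J-1}$.

Choose $m$ maximal subject to $c_1q\le e$, and then $J$ maximal subject to $c_1q^{2J-1}\le N$. This is possible for sufficiently large $e_0$, and it gives
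$$m=\Theta(e),\qquad J\log q=\Omega(\log N).$$

*Counting waits.* Let $\psi$ be a consistent LTL formula of size $t$, and consider its types on $C[\sigma(\tau)]$. The image of a repetition of level $j$ has period $p_j=\ell q^j$. By Lemma 6, its first two copies start with different types. Thus Lemma 7 applies to every repetition. In particular, $t\ge m$.

Let $h$ be the least integer with $q^h>t$. For $h\le j<J$,
$$\frac{mp_j}{8t}>p_{j-h}\ge1.$$
The repetitions of level $j$ are disjoint. By Lemma 7, they yield at least
$$q^{J-1-j}\cdot\frac{m^2p_j}{16}\ \ge\ \frac m{32}\,\ell q^J$$
pairs $(\chi,i)$ for which $i$ lies in a $\chi$-wait of length strictly between $p_{j-h}$ and $p_j$.

For $j=h,2h,\dots$ below $J$, these ranges of lengths are disjoint, so the sets of pairs are disjoint too. All the positions $i$ lie in one copy of $\sigma(\tau)$, so at most $t\ell q^J$ pairs are available. Therefore
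$$t\ge\frac m{32}\left\lfloor\frac{J-1}{h}\right\rfloor.$$
Together with $t\ge m$, this gives $t=\Omega(mJ/h)$. Since $h=O(\log t/\log q)$, we obtain $t\log t=\Omega(e\log N)$. Either $t\ge e\log N$, or $\log t\le2\log b$. In both cases $t=\Omega(e\log N/\log b)$. ∎

## Appendix D: Remaining Proofs

**Proof of Corollary 1.** Suppose a suffix of $u_iv_i^\omega$ begins with $y^k$, where $k\ge3$, and differs from $y^\omega$. Put $p=|y|$. The suffixes starting within the first $k-1$ copies of $y$ are pairwise distinct, since they have different distances to the first violation of the period $p$. These positions therefore correspond to distinct, independent letters of $u_iv_i$.

For a fixed start and a fixed $p$, the probability that $(k-1)p$ independent letters have period $p$ is at most $(1-\epsilon)^{(k-2)p}$. So some lasso has exponent at least $k$ with probability at most
$$N\sum_{p\ge1}(1-\epsilon)^{(k-2)p}.$$
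This is at most $1/N$ for a suitable $k=\Theta(\log N)$ with $k\ge\log N$. Apply the last assertion of Theorem 1 with $\min\{k,N\}$. ∎

**Proof of Corollary 2.** We use the argument of Blumer et al. [1987]. By Theorem 1 with $N=M\ell$, a smallest consistent LTL formula has size $O(t)$. Since $|\mathcal P|\le t$, there are $2^{O(t\log t)}$ formulas of this size. A formula with error above $\epsilon$ is consistent with probability at most $(1-\epsilon)^M$. A union bound gives the claim. ∎

**Proof of Proposition 2.** We use the standard one-way communication bound for indexing (see Kremer et al. [1999]). Let $\mathcal P=\{p,q\}$ and
$$\varphi_n=(\mathit{tt}^*\circ p\circ\mathit{tt}^n)\mapsto q.$$
By repeated squaring, $\varphi_n$ can be written with $O(\log n)$ distinct subformulas and subexpressions.

Draw a lasso $uv^\omega$ with $|uv|=2n$ and $|v|=1$ as follows. The proposition $p$ holds at exactly one uniformly chosen position $i<n$. The values of $q$ on $uv$ are independent fair bits. Let $Z_0,\dots,Z_{n-1}$ be the last $n$ of these bits. Then $\varphi_n$ holds exactly when $Z_i=1$.

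Let $\psi$ be an LTL formula of size $t\le n/2$. Its value is determined by the first $n$ letters and the type $T$ at position $n$. This type has at most $2^t$ values and depends only on $Z_0,\dots,Z_{n-1}$. Let $\eta_i$ be the error probability of $\psi$ given $i$, let $\eta$ be the average of these probabilities, and let $h_2$ be the binary entropy function. Independence, Fano's inequality and concavity give
$$t\ \ge\ \sum_i I(Z_i;T)\ \ge\ \sum_i\big(1-h_2(\eta_i)\big)\ \ge\ n\big(1-h_2(\eta)\big).$$
Hence $\eta>1/10$.

There are $2^{O(n\log n)}$ such formulas. With probability at least $3/4$, a sample of $\Theta(n\log n)$ independent words, classified by $\varphi_n$, refutes all of them. Conditioned on the positions of $p$, Corollary 1 shows that the sample has exponent $O(\log n)$ with probability at least $3/4$. Some sample therefore has both properties. ∎
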